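# A short proof of the multiplier formula for the shape gradient in a mixed boundary value problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a planar Dirichlet–Neumann problem with variable Dirichlet boundary $x=\gamma(y)$, Kunisch and Peichl expressed the derivative of a least squares cost by the product of two Lagrange multipliers. A short proof of their theorem is obtained by dividing the state and the adjoint state by $x-\gamma(y)$. It uses neither a transformed equation nor regularity on the perturbed domains. It applies to $C^{1,1}$ graphs meeting the Neumann boundary at right angles, square integrable sources, and observations away from the variable boundary. The remainder is of order $3/2$ in the Lipschitz norm of the perturbation.

**AMS (MOS) subject classification:** 49Q10, 35J20

## 1. Introduction and motivation

This note concerns the dependence on $\gamma$ of the cost

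$$
J(\gamma)=\int_{\mathcal C}|u_\gamma-z|^2\,d\sigma ,\qquad
\begin{cases}
-\Delta u_\gamma=f&\text{in }\Omega_\gamma=\{\gamma(y)<x<1,\ 0<y<1\},\\
u_\gamma=0&\text{for }x=\gamma(y)\text{ and }x=1,\\
\partial u_\gamma/\partial n=0&\text{for }y=0\text{ and }y=1,
\end{cases}
$$

where $\mathcal C$ is a fixed curve away from the variable boundary. Kunisch and Peichl [8] pose the state and adjoint equations on the unit square and enforce the condition on $x=\gamma(y)$ by Lagrange multipliers $\hat g_\gamma$ and $\hat\mu_\gamma$. Their main result [8, Theorem 5.1] assumes that $f$ is bounded and that $\gamma$ and $h$ are of class $H^{5/2+\varepsilon}$ and constant near the end points. It states that $J$ is Fréchet differentiable with

$$
J'(\gamma)h=\int_0^1\hat\mu_\gamma\,\hat g_\gamma\,h\,dy. \tag{1.1}
$$

This is a formula of Hadamard's type [3]. Slawig [12] obtained an analogue for Navier–Stokes flow.

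The proof in [8] needs $H^2$ bounds that are uniform in $\gamma$, continuity of the multipliers, a Lipschitz estimate for the transported state, and separate limits on the sets where $h\ge0$ and $h<0$. Shorter routes are provided by the implicit function theorem [4], [9], the rearrangement method of Ito, Kunisch and Peichl [5], and the averaged adjoint method [10]. All of them transport the equation to a fixed domain and differentiate its coefficients and its source term. The result is a volume integral, which is then converted to a boundary integral by means of $H^2$ regularity. Betz [1] avoids the transport for semilinear Dirichlet problems. She studies difference quotients on the intersection of the two domains, using $C^{1,\alpha}$ bounds that are uniform along the perturbation.

Our argument is suggested by the following example. The solution of $-u''=2$ on $(\gamma,1)$ with zero boundary values is $u_\gamma=(x-\gamma)p$, where $p=1-x$. Moving the end point changes only the first factor:

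$$
u_{\gamma+h}=(x-\gamma-h)p=u_\gamma-hp .
$$

In two dimensions we extend $u_\gamma$ across the boundary and put $p=u_\gamma/(x-\gamma(y))$. The function $u_\gamma-hp$ need not solve the perturbed equation. However, it satisfies the perturbed Dirichlet condition *exactly*, and it is *affine* in $h$. Using it and its adjoint counterpart in the test functions, we reduce the increment of $J$ to the multiplier equation tested with $hp$, which is (1.1).

Thus no coefficient or source term is differentiated, and no volume formula has to be converted. Compactness arguments and a case distinction on the sign of $h$ are not needed either. Apart from basic facts on Sobolev spaces, we quote only the textbook $H^2$ theorem for the Dirichlet problem near a $C^{1,1}$ arc, which the other routes to (1.1) also require. It is applied at the unperturbed boundary only. No result of [8] is used.

The tools have earlier sources. Imposing a Dirichlet condition by a product with a defining function goes back to Kantorovich [7]. The work closest in technique is the error analysis of the $\phi$-FEM by Duprez and Lozinski [2]. They extend the solution, divide it by a level set function by means of a Hardy inequality, and estimate a residual on a thin strip. Lemma 3.1 below is a case of their Lemma 3.1, with essentially the same proof. For early energy estimates under a change of domain see Strang and Berger [13]. Rearranging the increment of the cost with the unperturbed adjoint is taken from [8] and [5]. What we add is the use of the factorization in place of a domain transformation to differentiate the cost. We have not found this in the literature.

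Section 2 fixes the setting. The factorization and the multipliers are treated in Section 3, and Section 4 contains the theorem and its proof. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem formulation

Let $\hat\Omega=(0,1)^2$, $\Gamma_r=\{1\}\times(0,1)$ and $R=(\bar\nu,1)\times(0,1)$, where $0<\bar\nu<1$. Let $\mathcal C$ be a smooth curve in $R$. We use only that the trace $H^1(R)\to L^2(\mathcal C)$ is bounded. The data are $f\in L^2(\hat\Omega)$ and $z\in L^2(\mathcal C)$. For a Lipschitz function $\gamma:[0,1]\to(0,\bar\nu)$ put

$$
\Gamma_\gamma=\{(\gamma(y),y):0<y<1\},\qquad
W_\gamma=\{v\in H^1(\Omega_\gamma):v=0\text{ on }\Gamma_\gamma\cup\Gamma_r\}.
$$

We write $(\cdot,\cdot)_A$ and $|\cdot|_A$ for the inner product and the norm of $L^2(A)$. The state $u_\gamma\in W_\gamma$ and the adjoint state $\lambda_\gamma\in W_\gamma$ are defined by

$$
(\nabla u_\gamma,\nabla v)_{\Omega_\gamma}=(f,v)_{\Omega_\gamma},\qquad
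(\nabla\lambda_\gamma,\nabla v)_{\Omega_\gamma}=-2(u_\gamma-z,v)_{\mathcal C}
\qquad\text{for all }v\in W_\gamma. \tag{2.1}
$$

Both equations are of the form

$$
\varphi\in W_\gamma,\qquad
(\nabla\varphi,\nabla v)_{\Omega_\gamma}=L(v):=(F,v)_{\Omega_\gamma}+(\zeta,v)_{\mathcal C}
\qquad\text{for all }v\in W_\gamma, \tag{2.2}
$$

with $F\in L^2(\hat\Omega)$ and $\zeta\in L^2(\mathcal C)$. Problem (2.2) is uniquely solvable by the Lax–Milgram lemma.

From now on $\gamma$ is fixed and satisfies

$$
\gamma\in C^{1,1}[0,1],\qquad 0<\gamma<\bar\nu,\qquad \dot\gamma(0)=\dot\gamma(1)=0. \tag{H}
$$

Choose $d>0$ with $2d<\gamma<\bar\nu-2d$ and set

$$
s=x-\gamma(y),\qquad N_\delta=\{(x,y)\in\hat\Omega:|s|<\delta\},\qquad N=N_d,\qquad N^\pm=N\cap\{\pm s>0\}.
$$

In the coordinates $(s,y)$ the collar $N$ is a rectangle. This change of coordinates has Jacobian one, preserves $H^1$ and $H^2$, and satisfies $\partial_s=\partial_x$.

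We extend the solution of (2.2) to $\Omega^*=\Omega_\gamma\cup N$ by odd reflection in $s$, keeping its name:

$$
\varphi(\gamma(y)-t,y)=-\varphi(\gamma(y)+t,y),\qquad 0<t<d. \tag{2.3}
$$

**Lemma 2.1.** *The extended solution belongs to $H^1(\Omega^*)\cap H^2(N)$, and $\varphi_y=0$ on the two horizontal sides of $N$.*

## 3. Factorization and the Lagrange multipliers

Let $n=-(1,-\dot\gamma)/\sqrt{1+\dot\gamma^2}$ be the outer normal to $\Omega_\gamma$ on $\Gamma_\gamma$. Functions on $\Gamma_\gamma$ are regarded as functions of $y$, so that $d\sigma=\sqrt{1+\dot\gamma^2}\,dy$.

**Lemma 3.1.** *The quotient $p=\varphi/s$ belongs to $H^1(\Omega^*)$, vanishes on $\Gamma_r$, and satisfies*

$$
\frac{\partial\varphi}{\partial n}=-\sqrt{1+\dot\gamma^2}\;p\qquad\text{on }\Gamma_\gamma. \tag{3.1}
$$

Let $\hat V=\{v\in H^1(\hat\Omega):v=0\text{ on }\Gamma_r\}$ and let $\tau_\gamma$ be the trace on $\Gamma_\gamma$. The embedding domain form of (2.2) asks for $(\hat\varphi,\hat m)\in\hat V\times H^{1/2}(\Gamma_\gamma)^*$ with

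$$
(\nabla\hat\varphi,\nabla v)_{\hat\Omega}-L(v)=\langle\hat m,\tau_\gamma v\rangle\quad\text{for all }v\in\hat V,
\qquad \tau_\gamma\hat\varphi=0. \tag{3.2}
$$

For the two equations in (2.1) these are the systems (3.4) and (5.3) of [8]. Their multipliers $\hat m$ are denoted by $\hat g_\gamma$ and $\hat\mu_\gamma$, respectively.

**Proposition 3.1.** *For every $v\in H^1(\Omega_\gamma)$ vanishing on $\Gamma_r$,*

$$
(\nabla\varphi,\nabla v)_{\Omega_\gamma}-L(v)=\int_{\Gamma_\gamma}\frac{\partial\varphi}{\partial n}\,v\,d\sigma. \tag{3.3}
$$

*The unique solution of (3.2) consists of the extension of $\varphi|_{\Omega_\gamma}$ by zero and the functional represented by $\hat m=\partial\varphi/\partial n\in L^2(\Gamma_\gamma)$.*

*Proof.* Both sides of (3.3) vanish on $W_\gamma$. After multiplying $v$ by a cutoff function of $s$, we may therefore assume that $v=0$ for $s>d/2$. Then (3.3) is Green's formula on $N^+$, where $-\Delta\varphi=F$ and Lemma 2.1 applies. Hence the stated pair solves (3.2).

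If $(\psi,m)$ is the difference of two solutions, the choice $v=\psi$ gives $\psi=0$. Thus $m$ vanishes on $\tau_\gamma\hat V$, which equals $H^{1/2}(\Gamma_\gamma)$ by the trace theorem. □

## 4. Differentiability

**Theorem 4.1.** *Let $f\in L^2(\hat\Omega)$, $z\in L^2(\mathcal C)$, and let $\gamma$ satisfy (H). There is a constant $K$ such that*

$$
\Big|J(\gamma+h)-J(\gamma)-\int_0^1\hat\mu_\gamma\,\hat g_\gamma\,h\,dy\Big|\le K\,|h|_{W^{1,\infty}}^{3/2}
$$

*for all $h\in W^{1,\infty}(0,1)$ with $|h|_{W^{1,\infty}}<d$. In particular, $J$ is Fréchet differentiable at $\gamma$ in $W^{1,\infty}(0,1)$, with derivative (1.1).*

The admissible boundaries $\bar{\mathcal S}$ of [8] belong to $H^{5/2+\varepsilon}(0,1)$, take their values in $(0,\bar\nu)$, and are constant near $0$ and $1$. The directions form a subspace $D$ of $H^{5/2+\varepsilon}(0,1)$. Since this space embeds continuously in $C^2[0,1]$, the theorem of Kunisch and Peichl is a special case.

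**Corollary 4.1** ([8, Theorem 5.1]). *If $f\in L^\infty(\hat\Omega)$, then $J$ is Fréchet differentiable at every $\gamma\in\bar{\mathcal S}$, and (1.1) holds for all $h\in D$.*

Below, $\delta=|h|_{W^{1,\infty}}<d$, and all constants are independent of $h$. Note that $R\subset\Omega_{\gamma+h}\subset\Omega^*$, and that $\Omega_{\gamma+h}$ and $\Omega_\gamma$ differ only within $N_\delta$. Elements of $W_{\gamma+h}$ are extended by zero. We abbreviate

$$
a_h(v,w)=(\nabla v,\nabla w)_{\Omega_{\gamma+h}},\qquad \|v\|=a_h(v,v)^{1/2}.
$$

The last lemma says that the extension (2.3) almost satisfies the differential equation on the perturbed domain.

**Lemma 4.1.** *The extended solution of (2.2) satisfies $|\nabla\varphi|_{N_\delta}\le K\delta^{1/2}$ and*

$$
\big|a_h(\varphi,v)-(F,v)_{\Omega_{\gamma+h}}-(\zeta,v)_{\mathcal C}\big|\le K\delta\,|\nabla v|_{N_\delta}
\qquad\text{for all }v\in W_{\gamma+h}.
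$$

*Proof of Theorem 4.1.* By Lemma 3.1 the extended state and adjoint state can be written as $u=sp$ and $\lambda=sq$ with $p,q\in H^1(\Omega^*)$. Since $s-h$ vanishes on $\Gamma_{\gamma+h}$,

$$
u-hp\in W_{\gamma+h},\qquad \lambda-hq\in W_{\gamma+h},\qquad
|\nabla(hp)|_{\Omega^*}+|\nabla(hq)|_{\Omega^*}\le K\delta. \tag{4.1}
$$

Put $w=u_{\gamma+h}-u$ on $\Omega_{\gamma+h}$ and $\ell(v)=-2(u-z,v)_{\mathcal C}$. Lemma 4.1 and the equation for $u_{\gamma+h}$ give, for all $v\in W_{\gamma+h}$,

$$
|a_h(w,v)|\le K\delta\,|\nabla v|_{N_\delta}, \tag{4.2}
$$

$$
|a_h(\lambda,v)-\ell(v)|\le K\delta\,\|v\|. \tag{4.3}
$$

By (4.1), $e=w+hp$ belongs to $W_{\gamma+h}$. Taking $v=e$ in (4.2) we find $\|e\|^2=a_h(w,e)+a_h(hp,e)\le K\delta\|e\|$. Since $w$ vanishes on $\Gamma_r$, this and the trace inequality on $R$ yield

$$
\|e\|+\|w\|+|w|_{\mathcal C}\le K\delta. \tag{4.4}
$$

We expand the square in $J$ and take $v=e$ in (4.3):

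$$
\begin{aligned}
J(\gamma+h)-J(\gamma)&=-\ell(w)+|w|_{\mathcal C}^2=\ell(hp)-\ell(e)+O(\delta^2)\\
&=\ell(hp)-a_h(\lambda,hp)-a_h(w,\lambda)+O(\delta^2).
\end{aligned} \tag{4.5}
$$

Taking $v=\lambda-hq$ in (4.2), and using (4.1), (4.4) and the first bound of Lemma 4.1, we get

$$
|a_h(w,\lambda)|\le|a_h(w,\lambda-hq)|+\|w\|\,\|hq\|
\le K\delta\,\big(|\nabla\lambda|_{N_\delta}+\delta\big)\le K\delta^{3/2}.
$$

Replacing $\Omega_{\gamma+h}$ by $\Omega_\gamma$ in $a_h(\lambda,hp)$ causes an error of at most $|\nabla\lambda|_{N_\delta}|\nabla(hp)|_{\Omega^*}\le K\delta^{3/2}$. Up to $O(\delta^{3/2})$, the right hand side of (4.5) therefore equals

$$
\ell(hp)-(\nabla\lambda,\nabla(hp))_{\Omega_\gamma}
=-\int_0^1\hat\mu_\gamma\,h\,p\,\sqrt{1+\dot\gamma^2}\,dy
=\int_0^1\hat\mu_\gamma\,\hat g_\gamma\,h\,dy .
$$

Here we used (3.3) for $\lambda$ and (3.1) for $u$. The last expression is a bounded linear functional of $h$, because both multipliers are in $L^2$. □

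**Remark 4.1.** For $f\in L^2$ the exponent $3/2$ cannot be increased. Take $\gamma$ constant, $h\equiv\delta$, $\mathcal C=\{x_0\}\times(0,1)$, $z=u_\gamma-1$, and $f=|x-\gamma|^{-\beta}$ with $0<\beta<1/2$. Then

$$
w(x)=-u(\gamma+\delta)\,\frac{1-x}{1-\gamma-\delta},\qquad
u(\gamma+\delta)=u'(\gamma)\delta-\frac{\delta^{2-\beta}}{(1-\beta)(2-\beta)}.
$$

Hence the increment $2w(x_0)+w(x_0)^2$ of $J$ contains a nonzero multiple of $\delta^{2-\beta}$.

**Remark 4.2.** Theorem 4.1 remains true for any Lipschitz $\gamma:[0,1]\to(0,\bar\nu)$ in place of (H), provided that $u_\gamma$ and $\lambda_\gamma$ are known to lie in $H^2(N^+)$. The small modification is given at the end of the Appendix. This is the situation for the acute corners mentioned in [8, Remark 2.1]. We do not reprove the regularity at such corners, which Theorem 4.1 and Corollary 4.1 do not need.

## 5. Appendix

We use the following classical result; see [11, Chapter 4, in particular Theorem 4.18] or, for $C^2$ boundaries, [6, Section 8.4].

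**(R)** *Let $G$ be a bounded Lipschitz domain and $T$ an open part of $\partial G$ of class $C^{1,1}$. If $\varphi\in H^1(G)$, $\Delta\varphi\in L^2(G)$ and $\varphi=0$ on $T$, then $\varphi\in H^2(G')$ for every open $G'\subset G$ whose closure lies in $G\cup T$.*

*Proof of Lemma 2.1.* Reflect $\gamma$, $\varphi|_{\Omega_\gamma}$ and $F$ evenly across $y=0$ and $y=1$. By (H) the reflected $\gamma$ lies in $C^{1,1}[-1,2]$. Let $G=\{0<s<2d,\ -1<y<2\}$. For $\psi\in C_c^\infty(G)$, the function

$$
v(x,y)=\psi(x,y)+\psi(x,-y)+\psi(x,2-y)
$$

belongs to $W_\gamma$ and vanishes on $\mathcal C$. Inserting it in (2.2) shows that $-\Delta\varphi=F$ in $G$. By (R), $\varphi$ is of class $H^2$ on $\{0<s<d,\ -\frac12<y<\frac32\}$.

Since $\varphi=0$ for $s=0$, the traces of $\varphi$ and of its first derivatives match across $s=0$ after the odd reflection (2.3). The extension is therefore of class $H^2$ on $\{|s|<d,\ -\frac12<y<\frac32\}$. It is still even about $y=0$ and $y=1$, so $\varphi_y$ has zero trace on these lines. □

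*Proof of Lemma 3.1.* On $\{s>d/2\}$ the factor $1/s$ is Lipschitz, so only $N$ has to be considered. In the coordinates $(s,y)$,

$$
p(s,y)=\int_0^1\varphi_s(ts,y)\,dt,\qquad
|\varphi_s(t\,\cdot,\cdot)|_{H^1}\le t^{-1/2}|\varphi_s|_{H^1},
$$

where the norms are taken on $(-d,d)\times(0,1)$. Hence the integral converges in $H^1$. For every $t$ the integrand has the same trace on $s=0$, so $p=\varphi_x$ on $\Gamma_\gamma$. Finally, $\varphi=0$ on $\Gamma_\gamma$ implies $\nabla\varphi=\varphi_x\,(1,-\dot\gamma)$ there, which gives (3.1). □

*Proof of Lemma 4.1.* The embedding $H^1(-d,d)\subset L^\infty(-d,d)$, applied on horizontal lines, gives

$$
|\psi|_{N_\delta}\le K\delta^{1/2}|\psi|_{H^1(N)}. \tag{A.1}
$$

The first claim is the case $\psi=\nabla\varphi$.

A function $v\in W_{\gamma+h}$ vanishes for $s<-\delta$. By Lemma 2.1, Green's formula on $N^-$ reads

$$
(\nabla\varphi,\nabla v)_{N^-}=-(\Delta\varphi,v)_{N^-}-\int_{\Gamma_\gamma}\frac{\partial\varphi}{\partial n}\,v\,d\sigma .
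$$

When we add (3.3), the boundary integrals cancel and leave

$$
a_h(\varphi,v)-(F,v)_{\Omega_{\gamma+h}}-(\zeta,v)_{\mathcal C}=-(F+\Delta\varphi,v)_{N^-}. \tag{A.2}
$$

Integration in $x$ from $s=-\delta$ gives $|v|_{N^-}\le\delta\,|v_x|_{N_\delta}$, and the second claim follows. □

*Proof of Remark 4.2.* Let $\gamma$ be Lipschitz and $\varphi\in H^2(N^+)$. By (2.2) and Green's formula, $\varphi_y=0$ on the horizontal sides of $N^+$, so Proposition 3.1 holds as before.

Let $E=(E_1,E_2)\in H^1(N)^2$ be the extension of $\nabla\varphi|_{N^+}$ that is even in $s$. Then $E_2=0$ on the horizontal sides of $N$. The extension (2.3) satisfies $\varphi_x=E_1\in H^1(N)$, so the proof of Lemma 3.1 is unchanged.

On $N^-$ we have $\nabla\varphi-E=(0,-2(\dot\gamma E_1+E_2))$. The function $\dot\gamma E_1+E_2$ vanishes on $\Gamma_\gamma$ and has a square integrable $x$-derivative. Hence $|\nabla\varphi-E|_{N_\delta}\le K\delta$. Together with (A.1) for $E$, this gives the first claim of Lemma 4.1.

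The divergence theorem for $Ev$ on $N^-$ shows that (A.2) holds with right hand side

$$
-(F+\operatorname{div}E,v)_{N^-}+(\nabla\varphi-E,\nabla v)_{N^-},
$$

which gives the second claim. The proof of Theorem 4.1 uses only Lemma 3.1, Proposition 3.1 and Lemma 4.1. □

## References

[1] L. Betz: *A novel way of computing the shape derivative for a class of non-smooth PDEs and its impact on deriving necessary conditions for locally optimal shapes*, arXiv:2511.16127, (2025)

[2] M. Duprez and A. Lozinski: *$\phi$-FEM: a finite element method on domains defined by level-sets*, SIAM J. Numer. Anal. **58** (2020), 1008–1028; arXiv:1903.03703

[3] J. Hadamard: *Mémoire sur le problème d'analyse relatif à l'équilibre des plaques élastiques encastrées*, Imprimerie Nationale, Paris, (1908)

[4] A. Henrot and M. Pierre: *Shape Variation and Optimization*, European Mathematical Society, Zürich, (2018)

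[5] K. Ito, K. Kunisch and G. Peichl: *Variational approach to shape derivatives*, ESAIM Control Optim. Calc. Var. **14** (2008), 517–539

[6] D. Gilbarg and N.S. Trudinger: *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, (1983)

[7] L.V. Kantorovich and V.I. Krylov: *Approximate Methods of Higher Analysis*, Noordhoff, Groningen, (1958)

[8] K. Kunisch and G. Peichl: *Shape optimization for mixed boundary value problems based on an embedding domain method*, Dynam. Contin. Discrete Impuls. Systems **4** (1998), 439–478

[9] A. Laurain, P.T.P. Lopes and J.C. Nakasato: *An abstract Lagrangian framework for computing shape derivatives*, arXiv:2011.00873, (2020)

[10] A. Laurain and K. Sturm: *Distributed shape derivative via averaged adjoint method and applications*, ESAIM Math. Model. Numer. Anal. **50** (2016), 1241–1267

[11] W. McLean: *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, (2000)

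[12] T. Slawig: *A formula for the derivative with respect to domain variations in Navier–Stokes flow based on an embedding domain method*, SIAM J. Control Optim. **42** (2003), 495–512

[13] G. Strang and A.E. Berger: *The change in solution due to change in domain*, in: Partial Differential Equations, Proc. Sympos. Pure Math. **23**, Amer. Math. Soc., Providence, (1973), 199–205
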